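# Hiding the Arm Defeats Reward Attacks on Bandits, Even at Linear Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who sees the pulled arm and its reward can hijack a stochastic bandit at logarithmic cost. We determine what she can do when she sees the reward and only a noisy hint of the arm. Suppose the hint changes the odds between two arms by a factor of at most $1+\lambda$. With click rewards, a unit of sustained attack then buys regret of order $\lambda$ in multi-armed and contextual bandits. In $d$-dimensional linear bandits it buys $\lambda\sqrt d$, up to logarithmic factors. The learner attains these rates without knowing $\lambda$ or the budget.

When $\lambda=0$, the attacker may adaptively rewrite a constant fraction of the rewards, and the learner still has $\widetilde O(\sqrt T)$ worst-case and polylogarithmic gap-dependent regret. This holds for Gaussian rewards too. The tolerated fraction does not depend on the gaps, the number of arms or the dimension, and for clicks we determine it exactly.

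## 1 Introduction

A bandit algorithm collects its own training data, so a few false rewards can change everything it learns afterwards. Jun, Li, Ma and Zhu [1] showed that manipulations of total size $O(\log T)$ make $\epsilon$-greedy and UCB pull a bad arm in almost all of $T$ rounds. Every algorithm with logarithmic regret is open to such an attack [1, 5]. Lykouris et al. [2] studied an attacker who must prepare her changes before the arm is chosen, and found that regret then grows only in proportion to her budget. In both models, a budget linear in $T$ forces linear regret.

The two models differ in what the attacker knows about the current arm. This paper determines how the damage depends on that knowledge.

We keep the three agents of [1]: the world, the learner Bob, and the attacker Alice. The world produces a reward $r_t^0$, and Alice passes $r_t=r_t^0-\alpha_t$ to Bob. She knows the mean rewards, Bob's algorithm and the entire past. She also sees $r_t^0$, and her attacks are unbounded. Her one handicap is that, apart from the reward, she sees Bob's *current* decision only through a hint with *leak* $\lambda$. The attacker of [1] has $\lambda=\infty$. We call Alice *blind* if $\lambda=0$.

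Let $C=\sum_t|\alpha_t|$ be her cost. Let her *burst* $B\le C$ be the largest amount by which her spending ever exceeds a linear allowance $\eta t$. The constant $\eta$ depends only on the type of reward. For clicks, the regret that Alice can add is as follows, up to logarithmic factors.

| Alice's access to the current decision | $K$-armed bandit | Linear bandit |
|---|---|---|
| Sees it [1, 7, 8] | linear in $T$ once $C$ is of the order of Bob's unattacked regret | the same |
| Prepares an attack for each arm [2, 10, 12] | $C$ | $\sqrt d\,C$ |
| Sees a hint with leak $\lambda$ (**this paper**) | $B+\lambda C$ | $B+\lambda\sqrt d\,C$ |

Our $K$-armed bound also holds for contextual bandits with any realizable finite policy class. A blind Alice who stays within her allowance has $B=0$, and she does not change the order of the regret although she spends $\Omega(T)$.

The reason is that a blind Alice must treat all arms alike. She can only replace each mean $\mu$ by $g_t(\mu)$, for a function $g_t$ that she chooses anew in every round. Making $g_t$ non-increasing anywhere costs her a constant, however small the gaps are.

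Bob has two obstacles to overcome. First, Alice can save her budget for the rounds that matter. Second, $g_t$ is nonlinear, and linear regression magnifies this error by $\sqrt d$. Our main technical step removes that factor. It learns $\theta$ from pairs of arms with nearly equal means, because such near-ties survive every distortion available to Alice.

Why should a practitioner care? In the distributed systems that motivate [1], decisions and rewards travel separately and are joined later [27]. The attacker of [1] sits at or after the join. An attacker who holds only the reward stream, tagged with opaque identifiers, is blind. So is a blinded outcome assessor in a clinical trial. Our results show what this secrecy is worth and how its value decays when it is imperfect.

Section 2 sets up the model. Sections 3 and 4 give the defenses for contextual and linear bandits, and Section 5 gives matching attacks. Sections 6 and 7 discuss related work and open problems. The remaining proofs are in the supplementary material.

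## 2 Preliminaries

Bob knows the horizon $T\ge2$ and faces one of two problems.

- **Contextual bandit.** Contexts $z_t$ are i.i.d. from an unknown distribution. Bob sees $z_t$ and pulls $I_t\in[K]$. His *decision* is the pair $X_t=(z_t,I_t)$. He knows a finite policy class $\Pi$ containing a policy that picks a best arm in every context. The $K$-armed bandit is the case of one context and $|\Pi|=K$.
- **Linear bandit.** The decision $X_t$ is one of $K$ known arms $\mathcal X\subset\mathbb R^d$. Arm $x$ has mean $\langle x,\theta\rangle$ for an unknown $\theta$.

Each decision $x$ has a mean reward $\mu(x)$ in a known interval $\mathcal I\subseteq[0,1]$.

> **Algorithm 1: Alice's attack with a hint.** For $t=1,\dots,T$:
> 1. Bob makes the decision $X_t$, and the world draws $r_t^0$.
> 2. Alice sees $r_t^0$ and a hint $s_t\sim Q_t(\cdot\mid X_t,r_t^0)$, and chooses $\alpha_t\in\mathbb R$.
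> 3. Bob receives $r_t=r_t^0-\alpha_t$.
> 4. Alice learns $X_t$ and the coins Bob used in this round.

The channel $Q_t$ is unknown to Bob, and Alice may choose it from the past. It has *leak* $\lambda$ if
$$Q_t(\cdot\mid x,r)\le(1+\lambda)\,Q_t(\cdot\mid x',r)\qquad\text{for all }x,x',r .$$
In a contextual bandit this condition hides the context as well as the arm. We use the following notation.

- $\mathcal A$ is the set of *candidates*, namely $\Pi$ or $\mathcal X$, and $\ell=\log(2|\mathcal A|T)$.
- $\Delta(a)$ is the expected one-round regret of candidate $a$, and $\Delta_{\min}$ is its smallest positive value. We fix an optimal candidate $a^*$.
- $R_T$ is Bob's expected regret, measured in the true means.
- $\psi$ clips a number to $[0,1]$, and $y_t=\psi(r_t)$.
- $C=\sum_{t\le T}|\alpha_t|$ and $B=\max_{0\le t\le T}\big(\sum_{s\le t}\min\{|\alpha_s|,1\}-\eta t\big)$.

Thus $B=0$ if, for every $t$, Alice alters at most $\eta t$ of the first $t$ rewards, by any amounts.

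**The oracle attack with a hint.** We first find out when the oracle attack of [1] survives. Take $K$ arms with arbitrary reward distributions on $[0,1]$, means $\mu_i$, and a fixed channel. Let $V_i$ be the law of $(r^0,s)$ under arm $i$. Let $V_i^{\rm ac}$ be its absolutely continuous part with respect to $V_K$, and put $\mu_i^{\rm ac}=\int r^0\,dV_i^{\rm ac}$. An attack *succeeds* if Bob pulls the target arm $K$ in $T-o(T)$ rounds in expectation.

**Proposition 1.** *(a) If $\mu_i^{\rm ac}<\mu_K$ for all $i<K$, then Alice succeeds at expected cost $O(\log T)$ against every Bob with $O(\log T)$ regret on all $[0,1]$-valued instances.*

*(b) If $\mu_i^{\rm ac}>\mu_K$ for some $i$, then against one such Bob every successful attack has expected cost $\Omega(T)$.*

So the logarithmic attack depends on rounds in which Alice is certain that the target was not pulled.

**Reward families.** Proposition 1 also shows that the reward itself can give the arm away, for instance when the arms have disjoint supports. From now on we assume that $r^0_t$ depends on the decision only through its mean. That is, $r_t^0\sim P_{\mu(X_t)}$ for a family $\{P_\mu\}_{\mu\in\mathcal I}$. For measurable $\phi:\mathbb R\to[0,1]$, write $g_\phi(\mu)=\mathbb E_\mu\phi(r^0)$.

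**Assumption 1.** *There are constants $\kappa,M>0$ and a* tolerance *$\eta^*>0$ such that, for all $\phi$ and all $\mu,\nu\in\mathcal I$,*
$$|g_\phi'(\mu)|,\ |g_\phi''(\mu)|\le M,\qquad g_\phi'(\mu)\ge\kappa\Big(1-\frac{\mathbb E_\nu|\phi(r^0)-\psi(r^0)|}{\eta^*}\Big).$$

We also fix a concave nondecreasing function $\omega$ such that $\mathbb E_\mu W\le\omega(\mathbb E_\nu W)$ for all $W:\mathbb R\to[0,1]$ and all $\mu,\nu\in\mathcal I$.

**Proposition 2.** *Assumption 1 holds in the following cases.*

- *Clicks: Bernoulli rewards with $\mathcal I=[p_0,1-p_0]$ and $0<p_0<1/2$. Here $\eta^*=p_0$ and $\omega(c)=c/p_0$.*
- *Gaussian rewards $\mathcal N(\mu,\sigma^2)$ with $\mathcal I=[0,1]$. Here $\eta^*$ depends only on $\sigma$, it exceeds $0.02$ for $\sigma\ge1$, and $\omega(c)=c^{1-o(1)}$ as $c\to0$.*

Fix $0<\eta<\eta^*$. Below, $O(\cdot)$ hides only constants that depend on $\eta$ and the reward family.

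Secrecy alone does not protect Bob. UCB is deterministic, so a blind Alice can recompute its arm and run the attack of [1] unchanged. The known guarantees for corruption-robust algorithms contain a term of at least $C$, so they are linear in $T$ at the allowance $\eta T$. This leaves the following question.

> *If the current decision is hidden, can Bob keep the regret of an unattacked learner while Alice attacks at a constant rate?*

The next two sections show that he can, at every rate below $\eta^*$.

## 3 Bob's Defense in Contextual Bandits

Bob keeps a ladder of nested sets $\mathcal A=A_0\supseteq A_1\supseteq\cdots$ and rebuilds every rung in every epoch. He scatters the measurements for each rung at random over the epoch, so that only Alice's average behavior in the epoch affects them. Set
$$\xi=\tfrac14\big(1-\eta/\eta^*\big),\qquad L=\max\{1,M,1/(\kappa\xi)\},\qquad b=\lceil2/\xi\rceil,$$
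$$\delta_j=(2b)^{-j},\qquad \tau_j=\frac{\delta_j}{4L},\qquad q_j=\frac{\Gamma D\ell}{\delta_j^2},$$
where $\Gamma$ is a sufficiently large constant. Call a set *$j$-valid* if it contains $a^*$ and all its members have gap at most $\delta_j$. Bob wants $A_j$ to be $j$-valid.

> **Algorithm 2: Bob's ladder.** The parameters are $D$, $j_0$ and $n_1$. Initially $A_j=\mathcal A$ for all $j$.
>
> Epoch $k=1,2,\dots$ has $n_k=b^{k-1}n_1$ rounds. Let $J_k=\max\{j:q_j\le n_k/4\}$.
> 1. Using fresh coins, give each round to level $j$ with probability $q_j/n_k$, for $j_0<j\le J_k$. Levels $1,\dots,j_0$ receive rounds as described in Section 4. In all other rounds, play a member of the smallest set $A_j$.
> 2. At the end of the epoch, each level $1\le j\le J_k$ proposes a set $A_j'$. A level $j>j_0$ computes scores $\hat U_j$ and proposes
> $$A_j'=\Big\{a\in A_{j-1}:\hat U_j(a)\ge\max_{a'\in A_{j-1}}\hat U_j(a')-2\tau_j\Big\}.$$
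> 3. For $j=1,2,\dots$ in order, set $A_j\leftarrow A_{j-1}\cap A_j'$ if $j\le J_k$ and this set is nonempty. Otherwise set $A_j\leftarrow A_{j-1}$.

For contextual bandits, take $D=K$, $j_0=0$ and $n_1=\lceil4q_0\rceil$. Level $j$ keeps weights on the policies in $A_{j-1}$, all equal to one at the start of the epoch. Its arm distribution $p_t$ is as follows. With probability $1-\delta_j$, follow a policy drawn in proportion to the weights. Otherwise, choose uniformly from $\{\pi(z_t):\pi\in A_{j-1}\}$.

Let $v_t(\pi)=1/p_t(\pi(z_t))$. After every round, whether or not level $j$ received it, the weight of $\pi$ is multiplied by $\exp(\delta_jv_t(\pi)/K)$. The score is
$$\hat U_j(\pi)=\frac1{q_j}\sum_{t\text{ given to level }j}\mathbf 1\{I_t=\pi(z_t)\}\,v_t(\pi)\,y_t ,$$
where the sum is over the current epoch. The algorithm does not use $\lambda$, $B$ or $C$.

**Theorem 1.** *Under Assumption 1, against every Alice with leak $\lambda<\infty$,*
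$$R_T=O\left(\min\Big\{\sqrt{K\ell T},\ \frac{K\ell\log T}{\Delta_{\min}}\Big\}+\mathbb EB+\lambda\,T\,\omega\Big(\frac{\mathbb EC}{T}\Big)\right).$$
*For clicks, the last term is $O(\lambda\,\mathbb EC)$.*

Here is what the theorem says for the Gaussian bandits attacked in [1].

**Corollary 1.** *Consider $K$ Gaussian arms with common variance and means in $[0,1]$. If Alice is blind and $\sum_{s\le t}|\alpha_s|\le B_0+\eta t$ for all $t$, then*
$$R_T=O\big(K\log^2(KT)/\Delta_{\min}+B_0\big).$$

With sight of the arm, Alice hijacks this learner at polylogarithmic cost. Without it, she can spend $\eta$ per round throughout and the regret stays polylogarithmic. This remains true when $\eta$ is far larger than every gap.

The proof rests on three lemmas. Let $\mathcal F_{t-1}$ contain the first $t-1$ rounds and all of Alice's coins. Define
$$m_t(x)=\mathbb E[y_t\mid\mathcal F_{t-1},X_t=x],\qquad c_t=\mathbb E\big[\,|y_t-\psi(r_t^0)|\ \big|\ \mathcal F_{t-1}\big],\qquad \zeta_t=\lambda\,\omega(c_t).$$
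Alice's strategy determines $m_t(x)$ for every $x$, including decisions of probability zero. A bar denotes an average over a window of rounds.

**Lemma 1.** *If $\bar c\le(1-\xi)\eta^*$ on a window, then there is a function $g$ on $\mathcal I$ with $1/L\le g'\le L$ and $|g''|\le L$ such that*
$$|\bar m(x)-g(\mu(x))|\le\bar\zeta\qquad\text{for all }x .$$

The next lemma shows that the ladder recovers quickly from epochs in which Alice prevails. Given $G\ge1$, call an epoch *$j$-calm* if $\bar c\le(1-2\xi)\eta^*$ and $\bar\zeta\le\delta_j/G$ on it.

**Lemma 2.** *Suppose Algorithm 2 satisfies the following for some $G\ge1$ and $q_{\rm sc}\ge0$.*

*(i) With probability at least $1-1/T$, this holds for every completed epoch $k\ge2$ and every $1\le j\le J_k$: if epochs $k-1$ and $k$ are $j$-calm and $A_{j-1}$ is $(j-1)$-valid during epoch $k$, then $A_j'$ is $j$-valid.*

*(ii) A round given to level $j>j_0$ has expected regret at most $\delta_j+\max_{a\in A_{j-1}}\Delta(a)$, and none if this maximum is zero.*

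*(iii) Levels $1,\dots,j_0$ together receive each round of epoch $k$ with probability at most $q_{\rm sc}/n_k$, and $n_1\ge\max\{2q_{\rm sc},4q_{j_0}\}$.*

*Then*
$$R_T=O\left(\min\{n_1,T\}+q_{\rm sc}\log T+\min\Big\{\sqrt{D\ell T},\frac{D\ell\log T}{\Delta_{\min}}\Big\}+\mathbb EB+G\lambda T\,\omega\Big(\frac{\mathbb EC}T\Big)\right).$$

**Lemma 3.** *The contextual levels satisfy (i) and (ii) with $G=8L$.*

*Proof of Theorem 1.* By Lemma 3, we may apply Lemma 2 with $q_{\rm sc}=0$ and $G=8L$. Since $n_1=O(K\ell)$, the term $\min\{n_1,T\}$ is both $O(\sqrt{K\ell T})$ and $O(K\ell/\Delta_{\min})$. ∎

## 4 Bob's Defense in Linear Bandits

Now $K$ may be exponential in $d$, so Bob must judge most arms without pulling them. If the surviving arms have gaps at most $\delta$, the function $g$ of Lemma 1 is affine on them up to an error $O(\delta^2)$. Regression turns this into an error $O(\sqrt d\,\delta^2)$, which is harmless only when $\delta\lesssim1/\sqrt d$. The coarser levels need another method.

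Take $D=d+1$, and let $j_0$ be the least $j$ with $\delta_j\le1/(12bL^2\sqrt D)$.

**Levels above $j_0$: regression.** Write $\tilde x=(1,x)$. Level $j$ draws its arms from a distribution $p$ on $A_{j-1}$, chosen as follows. The matrix $V=\sum_xp(x)\tilde x\tilde x^\top$ must be invertible on the span of $\{\tilde x:x\in A_{j-1}\}$, with $\tilde x^\top V^{-1}\tilde x\le D$ on $A_{j-1}$. Such a $p$ exists by the Kiefer–Wolfowitz theorem [26]. The score is
$$\hat U_j(x)=\frac1{q_j}\sum_{t\text{ given to level }j}\tilde x^\top V^{-1}\tilde X_t\,y_t .$$

**Levels up to $j_0$: scouting.** Let $H$ be the least positive integer with $2^H>(1+54^2L^{24}H^2/\delta_{j_0}^2)^d$. Put
$$\rho_j=\frac{\delta_j}{54L^{12}\sqrt H},\qquad N=\Big\lceil\frac2\xi\Big(H+\frac2{\rho_{j_0}}\Big)\Big\rceil,\qquad q_j'=\frac{\Gamma\ell}{\rho_j^2}.$$
Then $H\ge D$, and both $H$ and $N$ are $O(d\log 2d)$.

Fix a level $j\le j_0$ and write $\rho=\rho_j$. To *measure* a set $S$ of arms over a window of $n$ rounds, assign each round to each $x\in S$ with probability $q_j'/n$. The estimate $\hat m(x)$ is the sum of $y_t$ over the rounds assigned to $x$, divided by $q_j'$. All assignments in a round, across all levels, are mutually exclusive.

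For functions $f,f'$ on $S$ and an integer $i\ge1$, write $f\sim_if'$ if some $h:\mathbb R\to\mathbb R$ with all difference quotients in $[L^{-i},L^i]$ satisfies
$$|f(x)-h(f'(x))|\le iL^i\rho\qquad\text{for all }x\in S .$$
Identify a vector $v$ with the function $x\mapsto\langle x,v\rangle$. The parameters that explain a measurement up to an increasing distortion are
$$\Theta_i(\hat m)=\big\{v:\ v\sim_i\hat m\text{ on }S,\ \ |\langle x-x',v\rangle|\le1\text{ for all }x,x'\in\mathcal X\big\}.$$
A pair of arms $(x,x')$ is *disputed* if some $v,v'\in\Theta_3(\hat m)$ satisfy
$$\langle x'-x,v\rangle\le0\qquad\text{and}\qquad\langle x'-x,v'\rangle>\delta_j .$$
This can be decided by linear programming. In each epoch, level $j$ performs two tasks side by side.

- *Scouting.* Split the epoch into $N$ equal steps and start with $S=\emptyset$. In each step, measure $S$ afresh. If some pair is then disputed, add both arms of one such pair to $S$.
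- *Reading.* Over the whole epoch, measure the final set $S$ of the previous epoch (empty in epoch 1), and call the result $\hat m'$. Propose the set $A_j'$ of arms that are optimal for some $v\in\Theta_1(\hat m')$.

Let $q_{\rm sc}=2N(N+1)\sum_{j=1}^{j_0}q_j'$, which is $O(d^4\log^3(2d)\,\ell)$. Let $n_1$ be the least multiple of $N$ that is at least $\max\{2q_{\rm sc},4q_{j_0}\}$.

**Theorem 2.** *Under Assumption 1, for every finite arm set and against every Alice with leak $\lambda<\infty$,*
$$R_T=O\left(\min\Big\{\sqrt{d\ell T},\frac{d\ell\log T}{\Delta_{\min}}\Big\}+\mathbb EB+\lambda\sqrt{d\log 2d}\ T\,\omega\Big(\frac{\mathbb EC}T\Big)+d^4\log^3(2d)\,\ell\log T\right).$$

**Corollary 2.** *If Alice is blind and $\sum_{s\le t}|\alpha_s|\le B_0+\eta t$ for all $t$, then for all sufficiently large $T$, depending on $d$ and $K$,*
$$R_T=O\big(\sqrt{dT\log(KT)}+B_0\big).$$

The first term is the usual rate without attack. Neither the tolerated rate $\eta$ nor the coefficient of $B_0$ depends on $d$. In the model of [2], by contrast, a rate of about $1/\sqrt d$ already forces regret of order $T$ [12].

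We use three more lemmas.

**Lemma 4.** *Let $G=216L^{12}\sqrt H/\xi$. There is an event $E$ of probability at least $1-1/T$ on which two things hold. Every estimate $\hat m(x)$ in a completed epoch is within $\rho_j/2$ of its window average $\bar m(x)$. The implication in Lemma 2(i) holds for all $j>j_0$.*

Call a measurement *accurate* if $|\hat m(x)-g(\mu(x))|\le\rho$ on $S$ for some $g:\mathbb R\to\mathbb R$ with difference quotients in $[1/L,L]$. The next lemma is the central step. The distortion $g$ may differ from step to step, and nothing is assumed about the inaccurate steps.

**Lemma 5.** *In any epoch, fewer than $H+2/\rho$ scouting steps have both an accurate measurement and a disputed pair.*

**Lemma 6.** *On $E$, the implication in Lemma 2(i) also holds for all $j\le j_0$.*

*Proof of Theorem 2.* Lemmas 4 and 6 give condition (i) of Lemma 2 with $G=O(\sqrt{d\log2d})$. Condition (ii) holds because a level $j>j_0$ pulls only arms of $A_{j-1}$. Condition (iii) holds because $|S|\le2N$. Finally, $n_1=O(q_{\rm sc})$. ∎

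## 5 Alice's Attack on Any Bob

We now show that the attack terms in Theorems 1 and 2 are needed. First, for clicks the tolerance is exact and the burst term cannot be removed.

**Proposition 3.** *Consider two arms with click rates in $[p_0,1-p_0]$, and any Bob.*

*(a) If $B$ is defined with an allowance $\eta>p_0$, then on some instance a blind Alice with $\mathbb EB=O(1)$ forces $R_T=\Omega(T)$.*

*(b) For every integer $B_0\le T$, on some instance a blind Alice with $C\le B_0$ forces $R_T\ge(1-2p_0)B_0/2$.*

Second, the dependence on the leak is right. Consider clicks with $p_0=1/4$. For the two-armed bandit, put $\gamma=1$. For the linear bandit with $d\ge2+10\log T$, put $\gamma=\sqrt{10\log T/(d-2)}$ and use the $T^2+1$ arms constructed in the proof.

**Theorem 3.** *Suppose Bob's regret without attack is at most $R_0$ on every instance. Let $0<\lambda<\infty$ and $32\gamma R_0\le C_0\le T/4$. Then on some instance, an Alice with leak $\lambda$ and $\mathbb EC\le C_0$ forces*
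$$R_T\ge\tfrac1{16}\min\{T,\ \lambda C_0/\gamma\}-2R_0-1 .$$
*If also $(1+\lambda)C_0\le\eta T$, her attack has $\mathbb EB=O(1)$.*

In this range of budgets, the coefficient $\lambda$ in Theorem 1 is optimal up to a constant. The coefficient $\lambda\sqrt{d\log 2d}$ in Theorem 2 is optimal up to $O(\sqrt{\log(2d)\log T})$. Letting $\lambda\to\infty$ recovers a hijack whose cost is at most a constant times Bob's unattacked regret.

## 6 Related Work

Attackers who see the arm were introduced in [1] and studied further in [3, 4, 5]. Against them, a known budget $C$ adds regret of order $KC$ or $dC$, and an unknown budget cannot be absorbed additively [6, 7, 8]. Di and Gu [9] treat adversarial linear bandits in this model.

For the attacker of [2], the added regret is of order $C$ with $K$ arms [10, 11] and $\sqrt d\,C$ in linear bandits [12]. Recent work studies its coefficient for asymptotically optimal learners [13]. That attacker does not see the arm, but she can still address a different change to each arm, and so can the observation-free attacker of [14]. This ability forces linear regret at linear budgets. Our bounds have the same order as those of [10, 12] when $\lambda$ is of order one.

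The closest earlier model is the semiparametric bandit [15, 16], in which an adversary adds the same amount to every arm. This is an Alice who sees neither the arm nor the reward, and her effect cancels under randomization. Our Alice sees the reward, so she can shrink, bend or reverse the differences between arms. Gajane et al. [17] study rewards passed through a fixed, known corruption. It is classical that misclassifying a binary outcome at the same low rates in two groups shrinks their difference without changing its sign [18]. Regression with one fixed, unknown increasing link is studied in [19].

Several of our tools come from earlier work.

- The ladder builds on the layers of [2] and the epochs of [10].
- The contextual levels are a form of policy elimination [20].
- The regression levels and the nearly orthogonal arms in Theorem 3 follow work on misspecified and corrupted linear bandits [12, 21].
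- Lemma 5 ends with the determinant argument used for the eluder dimension [22]. Its use of nearly tied pairs has a precedent in learning from comparisons [23].
- The leak condition is local differential privacy [24], applied to Bob's decision.

## 7 Conclusions and Future Work

The logarithmic-cost attack of [1] depends on Alice's knowledge of the current arm. With click rewards, the value of a sustained attack falls in proportion to the leak. At zero leak, Bob keeps his unattacked worst-case rate even under a linear budget.

Our results have three limitations that we would like to see removed.

- Theorem 2 has an additive term of order $d^4$, up to logarithms, which is probably not optimal.
- For Gaussian rewards we have not found the exact tolerance, and our bound for $\lambda>0$ carries an extra factor $(T/\mathbb EC)^{o(1)}$.
- We require the reward distribution to be determined by its mean. Proposition 1 shows that some condition is needed, but a weaker one may suffice.

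# Supplementary Material

We use three standard facts.

**(F1) Freedman's inequality [25].** Suppose martingale differences are bounded by $u$ in absolute value, and their conditional variances sum to at most $\Sigma$. Then with probability at least $1-2e^{-x}$, their sum has absolute value at most $\sqrt{2\Sigma x}+ux$.

**(F2) Kiefer–Wolfowitz [26].** Let a finite set $Z$ span a space of dimension $d'$. There is a distribution $p$ on $Z$ such that $V=\sum_zp(z)zz^\top$ is invertible on that space and $z^\top V^{-1}z\le d'$ for all $z\in Z$.

**(F3) A drift bound.** Suppose each martingale difference $Y_t$ lies, given the past, in an interval of length one. Then for $\vartheta>0$,
$$\mathbb E\max_{t\ge0}\sum_{s\le t}(Y_s-\vartheta)\le\frac1{8\vartheta}.$$
Indeed, Hoeffding's lemma makes $\exp\big(8\vartheta\sum_{s\le t}(Y_s-\vartheta)\big)$ a supermartingale. So the maximum exceeds $x$ with probability at most $e^{-8\vartheta x}$.

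## A Details on the oracle attack and the reward families

**Proof of Proposition 1.** (a) Choose a $V_K$-null set that carries the singular parts of all the $V_i$. Alice replaces the reward by $0$ exactly when $(r^0,s)$ lies in this set. Bob then faces an i.i.d. instance with means $\mu_i^{\rm ac}$ for $i<K$ and $\mu_K$ for the target. He pulls the other arms $O(\log T)$ times in expectation. Alice pays at most $1$ in those rounds and nothing otherwise.

(b) Let Bob run Tsallis-INF on the clipped rewards. It has $O(\log T)$ regret on i.i.d. instances and $O(\sqrt{KT})$ pseudo-regret against adaptive adversaries [11].

Given $\mathcal F_{t-1}$, we have $y_t=\phi_t(r_t^0,s_t)$ for some function $\phi_t$. Draw an independent pair $(r^0,s)$ for every arm and apply $\phi_t$ to each. This gives a reward vector chosen independently of the current arm, so the adversarial guarantee applies.

Put $\bar\phi=T^{-1}\sum_t\mathbb E\phi_t$. If the attack succeeds, the guarantee gives
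$$\textstyle\int\bar\phi\,dV_i\le\int\bar\phi\,dV_K+o(1).\tag{1}$$
Success and Jensen's inequality also give $\mathbb EC\ge T\int|\bar\phi-r^0|\,dV_K-o(T)$.

Suppose $\mathbb EC=o(T)$ along a subsequence. Then $\bar\phi\to r^0$ in $L^1(V_K)$. By boundedness and absolute continuity, the same holds in $L^1(V_i^{\rm ac})$. Since $\bar\phi\ge0$, (1) yields $\mu_i^{\rm ac}\le\mu_K$, a contradiction. ∎

**Proof of Proposition 2.** For clicks, write $\phi(0)=a_0$ and $\phi(1)=1-a_1$. Then $g_\phi$ is affine with slope $1-a_0-a_1$, and
$$\mathbb E_\nu|\phi-\psi|=(1-\nu)a_0+\nu a_1\ge p_0(a_0+a_1).$$
So $\kappa=M=1$ and $\eta^*=p_0$ work. All likelihood ratios are at most $1/p_0$, which gives $\omega$.

For Gaussians, let $f_\mu$ be the density and $\Phi$ the standard normal distribution function. Differentiating under the integral gives $|g_\phi'|\le1/\sigma$ and $|g_\phi''|\le2/\sigma^2$. Moreover,
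$$g_\psi'(\mu)=P_\mu(0<r^0<1)\ge\kappa_0:=\Phi(1/\sigma)-\tfrac12,\qquad \int\frac{(\partial_\mu f_\mu)^2}{f_\nu}\le F:=\frac{1+\sigma^{-2}}{\sigma^2}\,e^{1/\sigma^2}.$$
Let $c=\mathbb E_\nu|\phi-\psi|$. Since $|\phi-\psi|\le1$, Cauchy–Schwarz gives
$$|g_\phi'(\mu)-g_\psi'(\mu)|\le\sqrt{cF}\le\frac{\kappa_0}2+\frac{cF}{2\kappa_0}.$$
So $\kappa=\kappa_0/2$ and $\eta^*=\kappa_0^2/F$ work. This $\eta^*$ increases with $\sigma$ and exceeds $0.02$ at $\sigma=1$. By the Neyman–Pearson lemma we may take $\omega(c)=\Phi(\Phi^{-1}(c)+1/\sigma)$ for $c<1$, and $\omega(c)=1$ otherwise. ∎

## B Details on defending contextual bandits

**Proof of Lemma 1.** Fix $t$ and condition on $\mathcal F_{t-1}$, so that $y_t=Y(r_t^0,s_t)$ for some function $Y$. Let $\tilde Q(\cdot\mid r)$ be the law of $s_t$ given $r_t^0=r$. It is a mixture of the laws $Q_t(\cdot\mid x,r)$. Hence the density of each $Q_t(\cdot\mid x,r)$ with respect to it lies in $[(1+\lambda)^{-1},1+\lambda]$, and so within $\lambda$ of $1$. Define
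$$\phi(r)=\int Y(r,s)\,\tilde Q(ds\mid r),\qquad W(r)=\int|Y(r,s)-\psi(r)|\,\tilde Q(ds\mid r).$$

The average of $\mathbb E_{\mu(X_t)}W$ over $X_t$ is $c_t$. So some $\nu\in\mathcal I$ has $\mathbb E_\nu W\le c_t$. Since $|\phi-\psi|\le W$, Assumption 1 shows that $g_t:=g_\phi$ satisfies $g_t'\ge\kappa(1-c_t/\eta^*)$ on $\mathcal I$. For every decision $x$,
$$|m_t(x)-g_t(\mu(x))|=\Big|\mathbb E_{\mu(x)}\!\int\big(Y(r^0,s)-\psi(r^0)\big)\big(Q_t(ds\mid x,r^0)-\tilde Q(ds\mid r^0)\big)\Big|\le\lambda\,\mathbb E_{\mu(x)}W\le\zeta_t .$$

Let $g$ be the average of the $g_t$ over the window. Then $g'\ge\kappa(1-\bar c/\eta^*)\ge\kappa\xi\ge1/L$, and $|g'|,|g''|\le M\le L$. ∎

**Proof of Lemma 2.** Let $e_k=\delta_i$, where $i$ is the largest index such that $A_j$ is $j$-valid during epoch $k$ for all $j\le i$. Put $e_k=0$ if every $A_j$ is $j$-valid.

For a completed epoch $k$, put $\beta_k=1$ if $\bar c>(1-2\xi)\eta^*$ on it, and $\beta_k=G\bar\zeta$ otherwise. Put $\beta_0=1$ and $n_0=n_1/b$. For $j\ge1$, epoch $k$ is $j$-calm exactly when $\beta_k\le\delta_j$. Write $x^\circ=x\,\mathbf 1\{x\ge\Delta_{\min}\}$. We may assume $T>n_1$.

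*Regret in one epoch.* The sets are nested, so all gaps in $A_{j-1}$ are at most $\max\{\delta_{j-1},e_k\}$. All gaps in the smallest set are at most $e_k$. Also $\sum_{j\le J_k}q_j\le n_k/3$. By (ii) and (iii), the conditional expected regrets in epoch $k$ sum to at most
$$q_{\rm sc}+2\sum_{j=1}^{J_k}q_j\delta_{j-1}^\circ+2n_ke_k^\circ .\tag{2}$$

The terms $q_j\delta_{j-1}=2b\Gamma D\ell/\delta_j$ grow geometrically, and $4q_{J_k}\le n_k<4q_{J_k+1}$. Therefore
$$\sum_{j=1}^{J_k}q_j\delta_{j-1}^\circ+n_k\delta_{J_k}^\circ=O\big(\min\{\sqrt{D\ell n_k},\ D\ell/\Delta_{\min}\}\big).\tag{3}$$
There are $O(\log T)$ epochs, and their lengths grow geometrically up to at most $bT$. So (3) sums to the third term in the lemma.

*Recovery.* Work on the event in (i). Its complement adds at most $1$ to $R_T$. Fix a completed epoch $k$. Let $i\ge0$ be the largest index such that every $1\le j\le i$ satisfies
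$$j\le J_k,\qquad \delta_j\ge\max\{\beta_k,\beta_{k-1}\},\qquad \delta_{j-1}\ge e_k .$$
By (i), $A_j'$ is $j$-valid for $1\le j\le i$. Step 3 of Algorithm 2 then gives $e_{k+1}\le\delta_i$.

One of the three conditions fails at $j=i+1$. Hence $i=J_k$, or $\delta_i<2b\max\{\beta_k,\beta_{k-1}\}$, or $\delta_i<e_k$. In the last case $\delta_i\le e_k/(2b)$, because both numbers are powers of $1/(2b)$. It follows that
$$e_{k+1}^\circ\le\frac{e_k^\circ}{2b}+2b(\beta_k+\beta_{k-1})+\delta_{J_k}^\circ .$$
Multiply by $n_{k+1}=bn_k$ and sum over $k$. The first term on the right becomes $\frac12n_ke_k^\circ$, so
$$\sum_kn_ke_k^\circ=O\Big(n_1+\sum_{k\ge1}n_k\beta_k+\sum_{k\ge1}n_k\delta_{J_k}^\circ\Big),\tag{4}$$
where the sums on the right are over completed epochs.

*Charging Alice.* Let $B'=\max_{t\ge0}\big(\sum_{s\le t}c_s-(1-3\xi)\eta^*t\big)$. We have $\eta=(1-4\xi)\eta^*$ and $|y_s-\psi(r_s^0)|\le\min\{|\alpha_s|,1\}$. So (F3) gives $\mathbb EB'\le\mathbb EB+1/(8\xi\eta^*)$.

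Epoch $k$ ends by time $n_k/(1-\xi/2)$, and $(1-3\xi)/(1-\xi/2)\le1-\frac52\xi$. If $\bar c>(1-2\xi)\eta^*$ on this epoch, then
$$(1-2\xi)\eta^*n_k<B'+\big(1-\tfrac52\xi\big)\eta^*n_k ,$$
so $n_k<2B'/(\xi\eta^*)$. Such epochs therefore have total length $O(B')$.

The other epochs contribute at most $G\sum_t\zeta_t$ to $\sum_kn_k\beta_k$. Since $\omega$ is concave and nondecreasing and $\mathbb E\sum_tc_t\le\mathbb EC$, we have $\mathbb E\sum_t\zeta_t\le\lambda T\omega(\mathbb EC/T)$. Combining these bounds with (2)–(4) proves the lemma. ∎

The next two proofs use the following observation about a level $j>j_0$.

**(F4)** Suppose $a^*\in A_{j-1}$. Suppose also that, on $A_{j-1}$, we have $|\hat U_j-U|\le\tau_j$ for a function $U$ with $U(a^*)-U(a)\ge\Delta(a)/L$. Then $A_j'$ is $j$-valid.

Indeed, $a^*$ maximizes $U$, so its score is within $2\tau_j$ of the largest. Any proposed $a$ has $U(a^*)-U(a)\le4\tau_j$, so $\Delta(a)\le4L\tau_j=\delta_j$.

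**Proof of Lemma 3.** The weights in round $t$ do not depend on $z_t$, which gives the bound in (ii). If all policies in $A_{j-1}$ have gap zero, then almost surely each of them picks a best arm, so there is no regret.

For (i), fix an epoch of length $n$ and a level $j$. We have $v_t(\pi)\le K/\delta_j$. The weighted average of $v_t$ is at most $K/(1-\delta_j)\le2K$. Since $e^x\le1+2x$ on $[0,1]$, the total weight grows by a factor of at most $1+4\delta_j$ per round. Comparing one weight with the total gives, surely,
$$\sum_tv_t(\pi)\le4Kn+\frac{K\log|\Pi|}{\delta_j}\le5Kn\qquad\text{for all }\pi\in A_{j-1}.$$

Condition on $\mathcal F_{t-1}$ and $z_t$. The contribution of round $t$ to $\hat U_j(\pi)$ then has mean $m_t(z_t,\pi(z_t))/n$. Its second moment is at most $v_t(\pi)/(q_jn)$, and its size is at most $K/(\delta_jq_j)$.

Apply (F1) with $x=3\ell$ to these contributions, and again to replace $z_t$ by an expectation over contexts. With probability at least $1-4e^{-3\ell}$,
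$$\big|\hat U_j(\pi)-\mathbb E_z\bar m(z,\pi(z))\big|=O\Big(\sqrt{\frac{K\ell}{q_j}}+\frac{K\ell}{\delta_jq_j}+\sqrt{\frac\ell n}\Big)=O\Big(\frac{\delta_j}{\sqrt\Gamma}\Big).$$
The implied constants here are absolute, so the error is at most $\tau_j/2$ for large $\Gamma$. The completed epochs contain at most $|\Pi|T$ scores. Hence all these bounds hold together with probability at least $1-1/T$.

Now suppose the epoch is $j$-calm. Take $g$ from Lemma 1 and put $U(\pi)=\mathbb E_z\,g(\mu(z,\pi(z)))$. Since $\bar\zeta\le\delta_j/(8L)=\tau_j/2$, we get $|\hat U_j-U|\le\tau_j$. The policy $a^*$ picks a best arm in almost every context, and $g'\ge1/L$. So $U(a^*)-U(\pi)\ge\Delta(\pi)/L$, and (F4) applies. ∎

## C Details on defending linear bandits

**Proof of Lemma 4.** For a level $j>j_0$, write $\chi(x,x')=\tilde x^\top V^{-1}\tilde x'$ and
$$(\mathsf Pf)(x)=\sum_{x'}p(x')\chi(x,x')f(x').$$
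On $A_{j-1}$ we have $|\chi|\le D$ and $\sum_{x'}p(x')\chi(x,x')^2=\chi(x,x)\le D$. Thus $\|\mathsf Pf\|_\infty\le\sqrt D\,\|f\|_\infty$ on $A_{j-1}$. Also $\mathsf Pf=f$ for affine $f$.

The conditional means of the contributions to $\hat U_j(x)$ sum to $(\mathsf P\bar m)(x)$. Their sizes are at most $D/q_j$, and their conditional variances sum to at most $D/q_j$. For a measurement $\hat m(x)$, the corresponding quantities are $\bar m(x)$, $1/q_j'$ and $1/q_j'$.

Apply (F1) with $x=3\ell$. For large $\Gamma$, each of the bounds
$$|\hat U_j(x)-(\mathsf P\bar m)(x)|\le\tau_j/3,\qquad|\hat m(x)-\bar m(x)|\le\rho_j/2$$
fails with probability at most $2e^{-3\ell}$. The completed epochs contain at most $KT$ scores and at most $T$ measured values. So the event $E$ that all these bounds hold has probability at least $1-1/T$.

Suppose $E$ holds, the epoch is $j$-calm, and $A_{j-1}$ is $(j-1)$-valid. Take $g$ from Lemma 1, let $\mu^*=\mu(a^*)$, and define the affine function
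$$U(x)=g(\mu^*)-g'(\mu^*)\Delta(x).$$
By Taylor's theorem, $|\bar m-U|\le L\delta_{j-1}^2/2+\bar\zeta$ on $A_{j-1}$. Therefore
$$|\hat U_j-U|\le\frac{\tau_j}3+\frac{\sqrt D\,L\,\delta_{j-1}^2}2+\frac{\sqrt D\,\delta_j}G\le\tau_j .$$
The last step uses $\delta_{j-1}\le1/(12bL^2\sqrt D)$, $\tau_j=\delta_{j-1}/(8bL)$ and $G\ge12L\sqrt D$. Since $g'(\mu^*)\ge1/L$, (F4) applies. ∎

We record three properties of the relations $\sim_i$.

- They are preserved when $S$ shrinks or $i$ grows.
- If $f\sim_if'$ and $f'\sim_{i'}f''$, then $f\sim_{i+i'}f''$. Compose the two maps; the error is at most $iL^i\rho+L^ii'L^{i'}\rho\le(i+i')L^{i+i'}\rho$.
- An accurate measurement satisfies $\hat m\sim_1\theta$ and $\theta\sim_1\hat m$, through $g$ and $g^{-1}$ respectively.

**Proof of Lemma 5.** Partition $[0,1]$ into at most $2/\rho$ intervals of length at most $\rho$. Sort the arms into *bins* according to the interval containing their true mean. The bins appear only in the analysis.

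Consider an accurate step that adds a disputed pair $(x,x')$, with witnesses $v,v'$. If $x$ or $x'$ lies in a bin that does not yet meet $S$, the number of occupied bins grows. This happens at most $2/\rho$ times. We show that there are fewer than $H$ other such steps.

*Each remaining step finds a new direction.* Choose $\bar x,\bar x'\in S$ in the bins of $x,x'$. Put $\rho'=9L^4\rho$ and $\Lambda=\sqrt H\rho'$.

For $w\in\{v,v'\}$ we have $w\sim_3\hat m\sim_1\theta$, so $w\sim_4\theta$ on $S$. That is, some $h_w$ with difference quotients in $[L^{-4},L^4]$ satisfies
$$|\langle u,w\rangle-h_w(\mu(u))|\le4L^4\rho\qquad\text{for all }u\in S.\tag{5}$$
In particular,
$$|\langle u-u',w\rangle|\le\rho'\qquad\text{whenever }u,u'\in S\text{ share a bin.}\tag{6}$$

We claim that $|\langle z,w\rangle|>\Lambda$ for some $z\in\{x-\bar x,\ x'-\bar x'\}$ and some $w\in\{v,v'\}$. Suppose not. Since $\langle x'-x,v\rangle\le0$, we get $\langle\bar x'-\bar x,v\rangle\le2\Lambda$. By (5) and $8L^4\rho\le\Lambda$,
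$$h_v(\mu(\bar x'))-h_v(\mu(\bar x))\le3\Lambda,\qquad\text{so}\qquad\mu(\bar x')-\mu(\bar x)\le3L^4\Lambda .$$
Applying (5) to $v'$ gives $\langle\bar x'-\bar x,v'\rangle\le3L^8\Lambda+\Lambda$. Hence
$$\langle x'-x,v'\rangle\le3L^8\Lambda+3\Lambda\le6L^8\Lambda=54L^{12}\sqrt H\rho=\delta_j .$$
This contradicts the dispute and proves the claim.

*There are few new directions.* Suppose there are $H$ such steps, giving pairs $(z_1,w_1),\dots,(z_H,w_H)$ in order. Each $z_i$ is a difference of two arms that share a bin and belong to $S$ at all later steps. By (6) and the claim,
$$|\langle z_{i'},w_i\rangle|\le\rho'\quad(i'<i),\qquad|\langle z_i,w_i\rangle|>\sqrt H\rho' .$$

Work in the span of $Z=\{u-u':u,u'\in\mathcal X\}$, of dimension $d'\le d$, and project each $w_i$ onto it. Take $p$ from (F2) for $Z$. Define
$$V_0=\rho'^2\sum_{z\in Z}p(z)zz^\top,\qquad V_i=V_{i-1}+z_iz_i^\top .$$
Since $|\langle z,w_i\rangle|\le1$ on $Z$, we have $w_i^\top V_{i-1}w_i\le i\rho'^2\le H\rho'^2$. Cauchy–Schwarz then gives $z_i^\top V_{i-1}^{-1}z_i>1$. So $\det V_i>2\det V_{i-1}$.

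On the other hand, $z_i^\top V_0^{-1}z_i\le d'/\rho'^2$. By the inequality of arithmetic and geometric means,
$$2^H<\frac{\det V_H}{\det V_0}\le\Big(\frac{\operatorname{tr}(V_0^{-1}V_H)}{d'}\Big)^{d'}\le\Big(1+\frac H{\rho'^2}\Big)^d\le\Big(1+\frac H{\rho_{j_0}^2}\Big)^d .$$
Since $H/\rho_{j_0}^2=54^2L^{24}H^2/\delta_{j_0}^2$, this contradicts the choice of $H$. ∎

**Proof of Lemma 6.** Suppose epochs $k-1$ and $k$ are $j$-calm. On both, $\bar\zeta\le\delta_j/G=\xi\rho/4$.

Apply Markov's inequality to the steps of epoch $k-1$. The fraction with $\bar c>(1-\xi)\eta^*$ is at most $(1-2\xi)/(1-\xi)\le1-\xi$. The fraction with $\bar\zeta>\rho/2$ is at most $\xi/2$. So at least $\xi N/2\ge H+2/\rho$ steps have neither defect.

On $E$, each of these steps is accurate by Lemma 1, with $g$ extended linearly to $\mathbb R$. By Lemma 5, one of them has no disputed pair. Let $S$ and $\hat m$ be its set and its measurement.

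The reading $\hat m'$ in epoch $k$ is accurate for the same reason, and it covers a superset of $S$. So $\theta\in\Theta_1(\hat m')$, and hence $a^*\in A_j'$. Every $v\in\Theta_1(\hat m')$ satisfies
$$v\sim_1\hat m'\sim_1\theta\sim_1\hat m\quad\text{on }S,$$
so $\Theta_1(\hat m')\subseteq\Theta_3(\hat m)$.

Let $x\in A_j'$ be optimal for $v\in\Theta_1(\hat m')$. If $\Delta(x)>\delta_j$, then $v$ and $\theta$ would witness a dispute over $(x,a^*)$ at the chosen step. Therefore $A_j'$ is $j$-valid. ∎

## D Details on the attacks

**Proof of Proposition 3.** (a) Fix $0<\Delta<\min\{\eta-p_0,1-2p_0\}$. Take the means $(p_0+\Delta,p_0)$ or $(p_0,p_0+\Delta)$, and let Alice delete every click. Bob sees only zeros in both instances, so in one of them his regret is at least $\Delta T/2$. Alice's conditional expected cost per round is at most $p_0+\Delta<\eta$. So $\mathbb EB=O(1)$ by (F3).

(b) Take $\Delta=1-2p_0$ and delete the clicks of the first $B_0$ rounds only. The same argument applies to those rounds. ∎

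**Proof of Theorem 3.** Put
$$\Delta=\frac1{16}\min\Big\{1,\frac{\lambda C_0}{\gamma T}\Big\},\qquad a=\frac{8\gamma\Delta}\lambda .$$
Then $a\le C_0/(2T)\le1/8$ and $\lambda a\le1/2$.

*The instances.* In the two-armed case, the target $x_0$ has mean $\frac12+\Delta$ and the other arm has mean $\frac12+2\Delta$.

In the linear case, choose unit vectors $u_1,\dots,u_{T^2}\in\mathbb R^{d-2}$ with $|\langle u_i,u_{i'}\rangle|\le\gamma$ for $i\ne i'$. They exist: for normalized random sign vectors, each of the fewer than $T^4/2$ pairs fails with probability at most $2T^{-5}$, by Hoeffding's inequality. The arms are the target $x_0=(1,1,0)$ and $x_i=(1,0,u_i)$.

Instance $i$ has $\theta=(\frac12,\Delta,2\Delta u_i)$. In it, the target has mean $\frac12+\Delta$ and $x_i$ has mean $\frac12+2\Delta$. Every other arm has mean within $2\gamma\Delta$ of $\frac12$.

In both cases, the *decoy* instance gives the target mean $\frac12+(1-2a)\Delta$ and every other arm mean $\frac12$. It is a legitimate instance with gap at least $\Delta/2$. So on the unattacked decoy, Bob makes at most $2R_0/\Delta$ non-target pulls in expectation.

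In the linear case, some $x_i$ is pulled with probability at most $1/T$ on the decoy, because there are $T^2$ such arms and only $T$ rounds. Let instance $i$ be the truth.

*The attack.* The hint takes the values $+$, $-$ and $0$, independently of the reward given the arm. Alice reports $1$ on $+$, reports $0$ on $-$, and otherwise leaves the reward alone.

If $+$ and $-$ each have probability $a$, a mean $\mu$ becomes $\frac12+(1-2a)(\mu-\frac12)$. Use these probabilities for the target, and for $x_i$ in the linear case.

For each remaining arm, raise one of the two probabilities by at most $\lambda a$. Since $\mu\in[\frac14,\frac34]$, this can move the mean in either direction by any amount up to $\lambda a/4=2\gamma\Delta$. Choose the amount that makes the mean exactly $\frac12$.

The probabilities of $+$ and of $-$ lie in $[a,(1+\lambda)a]$. The probability of $0$ lies in $[1-2a-\lambda a,\,1-2a]$, and the ratio of these endpoints is at most $1+4\lambda a\le1+\lambda$. So the channel has leak $\lambda$. In the linear case, Alice stops attacking once she learns that $x_i$ was pulled.

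*Cost and regret.* Couple the attacked run with the decoy run. They agree throughout in the two-armed case, and until the first pull of $x_i$ in the linear case.

Alice's conditional expected cost is $a$ on a target pull and at most $a+\lambda a$ on any other pull. Hence
$$\mathbb EC\le aT+\lambda a\cdot\frac{2R_0}\Delta\le\frac{C_0}2+16\gamma R_0\le C_0 .$$
Bob pulls the target at least $T-2R_0/\Delta-1$ times in expectation, and each such pull has regret $\Delta$. So $R_T\ge\Delta T-2R_0-1$, as claimed.

Finally, if $(1+\lambda)C_0\le\eta T$, then Alice's conditional expected cost per round is at most $(1+\lambda)a\le\eta/2$. By (F3), $\mathbb EB\le1/(4\eta)$. ∎
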